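# Risk Aversion Restores Hidden Convexity in Bayesian Policy Optimization: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision processes (MDPs) with an unknown transition kernel, in which a policy is evaluated by a coherent risk measure $\rho$ of its loss under the Bayesian posterior. The occupancy measures of one policy under several kernels generally form a non-convex set, so policy gradient methods are only guaranteed to find a stationary point. We ask whether the choice of $\rho$ can remove this obstacle. For the posterior mean it cannot: under every posterior with a density, some linear loss has a spurious strict local minimum. For a law-invariant $\rho$ and a Dirichlet posterior with data size $N$, the answer is determined by $\kappa=\rho(\zeta)$, where $\zeta$ is standard normal. There is an explicit constant $k^*\in(0,\infty)$ with the following property. If $\kappa\sqrt N$ stays above $k^*$, then for large $N$ the objective is gradient dominated for all linear losses at once. If it stays below $k^*$, some linear loss has a suboptimal stationary point. Thus any fixed degree of risk aversion yields global convergence under a fixed posterior with enough data. We extend the positive result to smooth convex losses whose minimum is constrained by the dynamics, and show that this condition cannot be dropped.

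## 1 Introduction

Policy optimization in an MDP is non-convex in the policy but convex in the occupancy measure. This hidden convexity explains the global convergence of policy gradient methods for linear and convex losses (Agarwal et al., 2021; Zhang et al., 2020). It relies on having a single transition kernel. In practice the kernel is estimated, and several actions may be indistinguishable on the available data. For example, a dispatcher may have several routes with nearly equal estimated costs, and must decide whether to commit to one or to spread the traffic.

Wang, Lin and Zhou (2025) formulate such problems as the minimization of a coherent risk measure, under the posterior, of a convex loss of the occupancy measure. In their Appendix B they observe that the joint set of occupancy measures under different kernels is non-convex. They therefore aim for stationarity under a fixed posterior, and for global optimality only in the limit of infinite data. Their observation does not involve the risk measure. This raises the question we study: *does risk aversion make the optimization landscape better or worse?*

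Existing results point mostly to difficulty. The multi-model problem is NP-hard (Steimle et al., 2021), and exact methods for Conditional Value-at-Risk (CVaR) use integer programming (Lobo et al., 2020). Few law-invariant risk measures are compatible with dynamic programming (Benyamine et al., 2026). For non-rectangular worst-case objectives, Li et al. (2023) give policy gradient guarantees with a residual error, and Kitamura et al. (2026) give counterexamples to subgradient dominance together with sufficient conditions for it. On the positive side, Fujinami et al. (2025) prove global convergence for averages of sufficiently similar linear-quadratic systems. There the nominal problem has its own curvature, which an MDP with tied actions lacks.

The closest work is Delage and Mannor (2010). They show that percentile optimization with Gaussian *rewards* is a convex program. For Dirichlet *transitions* they obtain approximate optimality from a second-order expansion of the mean, of the kind developed by Mannor et al. (2007). Wu et al. (2018) show that Bayesian risk objectives behave asymptotically like a mean plus a multiple of the standard deviation. We use both expansions. However, closeness of objective values does not exclude spurious stationary points, and a general risk objective has no Hessian to expand. We instead write the posterior as a function of a Gaussian vector and *rotate the optimal dual density* as the policy moves. Law invariance keeps the rotated density feasible, and this produces a smooth lower bound with the required curvature.

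We obtain four results.

1. We characterize when the joint occupancy set is convex, and show that no amount of data removes spurious local minima from the risk-neutral problem.
2. We determine the exact asymptotic amount of risk aversion that removes all suboptimal stationary points. For CVaR the critical level is $\beta\sim k^*/\sqrt{N\log N}$.
3. We extend the positive result to convex losses.
4. We deduce a global convergence rate under a fixed posterior, with no residual term in $N$.

## 2 Problem Formulation

Consider an MDP with finite state and action spaces, $|\mathcal S|,|\mathcal A|\ge2$, discount factor $\gamma\in(0,1)$ and initial distribution $\tau$. Let $\Pi=\Delta(\mathcal A)^{\mathcal S}$ be the set of stationary policies. For a kernel $P$, define
$$\lambda^{\pi,P}_{sa}=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a),\qquad d^{\pi,P}(s)=\sum_a\lambda^{\pi,P}_{sa}.$$
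The occupancy measures under $P$ form the polytope $\Lambda(P)$ of all $\lambda\ge0$ satisfying the flow equation
$$\sum_{s,a}\lambda_{sa}(e_s-\gamma P_{sa})=(1-\gamma)\tau,\qquad P_{sa}:=P(\cdot\mid s,a).$$
We write $d_\lambda(s)=\sum_a\lambda_{sa}$ and $\pi_\lambda(a|s)=\lambda_{sa}/d_\lambda(s)$. The state transition matrix under $\pi$ is $P^\pi$, and $|\cdot|$ is the Euclidean norm.

Given a posterior $\mu_N$ and a convex loss $F$, the problem is
$$\min_{\pi\in\Pi}\ G(\pi):=\rho_{P\sim\mu_N}\big(J(\pi,P)\big),\qquad J(\pi,P)=F(\lambda^{\pi,P}).\tag{1}$$
A linear loss is $F(\lambda)=\langle c,\lambda\rangle$ for a cost vector $c$. We measure stationarity by
$$\omega(\pi)=\max_{\pi'\in\Pi}\,-G'(\pi;\pi'-\pi),$$
where $G'$ is the directional derivative, and call $\pi$ a *stationary point* if $\omega(\pi)=0$.

## 3 Hidden Convexity: Failure and Recovery

### 3.1 Preliminaries

Fix $q\in(1,\infty)$ and $M<\infty$.

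**Assumption 3.1.** The risk measure is law invariant and coherent on an atomless probability space. In its dual representation $\rho(X)=\max_{\xi\in\mathcal U}\mathbb E[\xi X]$, every density $\xi\in\mathcal U$ satisfies $\|\xi\|_q\le M$.

This covers CVaR and the mean-semideviations. Let $\mathcal U_\pi$ be the set of maximizers for $X=J(\pi,P)$. The directional derivative formula for coherent risk measures (Shapiro et al., 2021, Chapter 6) gives $G'(\pi;v)=\max_{\xi\in\mathcal U_\pi}\langle\mathbb E[\xi\nabla_\pi J],v\rangle$. By the minimax theorem,
$$\omega(\pi)=\min_{\xi\in\mathcal U_\pi}\max_{\pi'\in\Pi}\big\langle\mathbb E[\xi\nabla_\pi J(\pi,P)],\pi-\pi'\big\rangle.\tag{2}$$

We measure risk aversion by
$$\kappa=\rho(\zeta),\qquad \zeta\sim\mathcal N(0,1).$$
By Lemma A.2, $\kappa\ge0$, with equality only when $\rho$ is the expectation.

**Assumption 3.2.** Under $\mu_N$ the rows $P_{sa}$ are independent Dirichlet vectors whose parameters satisfy
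$$\alpha^N_{sas'}/N\to w_{sa}P^*(s'|s,a)>0$$
for a kernel $P^*$ and weights $w_{sa}$.

This holds almost surely if the prior is Dirichlet, the true kernel $P^*$ is positive, and each pair $(s,a)$ is sampled about $w_{sa}N$ times. Let $\bar P_N$ be the posterior mean, and put $\Lambda_N=\Lambda(\bar P_N)$ and $\Lambda^*=\Lambda(P^*)$. The map $\pi\mapsto\lambda^{\pi,\bar P_N}$ is a diffeomorphism onto $\Lambda_N$, so we also regard $G$ as a function on $\Lambda_N$.

### 3.2 The Risk-Neutral Objective

The first result does not need Assumption 3.2.

**Theorem 1** (Failure of hidden convexity).

(a) *Let $\mathcal P$ be a set of positive kernels. The joint set $\{(\lambda^{\pi,P})_{P\in\mathcal P}:\pi\in\Pi\}$ is convex if and only if $d^{\pi,P}(s)/d^{\pi,P'}(s)$ is independent of $\pi$ for all $s$ and all $P,P'\in\mathcal P$.*

(b) *Let $\rho=\mathbb E$, and let the posterior have a density on the set of all kernels. For every deterministic policy there is a linear loss for which that policy is a strict local minimizer of $G$ and is not a global minimizer.*

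Part (b) applies however concentrated the posterior is. The proof is in Appendix A.1.

### 3.3 The Threshold

For $V\in\mathbb R^{\mathcal S}$ and $\lambda\ge0$ with positive state marginals, let
$$W^\lambda_s=\big(I-\gamma (P^*)^{\pi_\lambda}\big)^{-1}e_s\,/\,d_\lambda(s),$$
and define
$$\sigma_V(\lambda)^2=\gamma^2\sum_{s,a}\frac{\lambda_{sa}^2}{w_{sa}}\operatorname{Var}_{P^*_{sa}}(V),\qquad B_V(\lambda)=\gamma^2\sum_{s,a}\frac{\lambda_{sa}^2}{w_{sa}}\operatorname{Cov}_{P^*_{sa}}(W_s^\lambda,V).$$
To interpret these, suppose all actions are tied under $\bar P_N$, with value function $V$. To leading order, $\sigma_V/\sqrt N$ is then the posterior standard deviation of the loss, and $B_V/N$ is its posterior mean minus its plug-in value.

Define
$$k^*=\max_{V,\lambda,h}\frac{-\nabla^2B_V(\lambda)[h,h]}{\nabla^2\sigma_V(\lambda)[h,h]},\qquad k_0=2\max_{\lambda\text{ vertex of }\Lambda^*,\ s\in\mathcal S}\sigma_{W_s^\lambda}(\lambda).\tag{3}$$
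The first maximum is over non-constant $V$, points $\lambda\in\Lambda^*$, and directions $h\neq0$ tangent to $\Lambda^*$. The number $k_0/\sqrt N$ is asymptotically twice the largest posterior coefficient of variation of a state occupancy under a deterministic policy.

**Theorem 2** (Sharp threshold). *Under Assumption 3.2, $0<k_0\le k^*<\infty$. For every $\epsilon>0$ there are $N_0$ and $C$ such that the following hold for all $N\ge N_0$ and all $\rho$ satisfying Assumption 3.1.*

(a) *If $\kappa\sqrt N\ge k^*+\epsilon$, then for every linear loss and every $\pi\in\Pi$,*
$$G(\pi)-\min_\Pi G\le C\,\omega(\pi).\tag{4}$$
*Moreover, all stationary points lie in one face of $\Lambda_N$, on which $G$ is strongly convex or constant.*

(b) *If $\kappa\sqrt N\le k^*-\epsilon$, then some linear loss has a stationary point that is not a global minimizer.*

(c) *If $\kappa\sqrt N\le k_0-\epsilon$, then some linear loss has a local minimizer that is not a global minimizer.*

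Every fixed $\rho\neq\mathbb E$ in our class falls under (a) for large $N$. For $\mathrm{CVaR}_\beta$ we have $\kappa\sim\beta\sqrt{2\log(1/\beta)}$ as $\beta\to0$, so the transition occurs at
$$\beta\sim\frac{k^*}{\sqrt{N\log N}}.$$

It matters that $N_0$ and $C$ do not depend on the cost. If the best action at each state leads by much more than $N^{-1/2}$, then by Lemma A.5 every risk measure in our class selects the plug-in policy. Theorem 2 also covers ties and near-ties, which is where the risk measure affects the decision. The proof is in Appendices A.2–A.4.

### 3.4 General Loss Functions

**Assumption 3.3.** (1) $F$ is convex with Lipschitz gradient on an open convex set containing $\Lambda(P)$ for every kernel $P$. (2) Some probability vector in that set has loss smaller than $\min_{\Lambda^*}F$.

Condition (2) says that the dynamics constrain the loss. When $\tau>0$, the assumption holds for the Kullback–Leibler divergence between $d_\lambda$ and a positive state distribution that no policy attains. Strong convexity is not required.

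**Theorem 3** (Convex losses). *Under Assumptions 3.2 and 3.3 there are $K$ and $N_0$ with the following property. If $N\ge N_0$, $\rho$ satisfies Assumption 3.1, and $\kappa\sqrt N\ge K$, then $G$ has exactly one stationary point, which is its global minimizer.*

The proof is in Appendix A.5. Example 2 shows that condition (2) cannot be omitted.

## 4 Convergence Analysis

Consider the projected policy gradient method of Wang et al. (2025) with the direct parameterization:
$$\pi_{t+1}=\operatorname{Proj}_\Pi\big(\pi_t-\widehat g_t/(2L_G)\big).$$
As in their analysis, suppose that $\nabla G$ is $L_G$-Lipschitz. Suppose also that the estimator based on $r$ posterior samples satisfies $\mathbb E|\widehat g_t-\nabla G(\pi_t)|^2\le\sigma_\xi/r$.

**Corollary 1** (Global convergence under a fixed posterior). *In the setting of Theorem 2(a), a policy $\pi_{\rm out}$ drawn uniformly from $\pi_1,\dots,\pi_T$ satisfies*
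$$\mathbb E\,G(\pi_{\rm out})-\min_\Pi G=\mathcal O(T^{-1/2}+r^{-1/2}).$$

The bound tends to zero with $N$ held fixed. The proof is in Appendix A.6.

## 5 Examples

In both examples, $\tau$ and all rows of $P^*$ are uniform, and $w\equiv1$. The calculations are in Appendix B.

**Example 1** (Size of the threshold). Here $k_0=2\gamma\sqrt{1-1/|\mathcal S|}$, and $k^*\to2\gamma$ as $|\mathcal S|\to\infty$ with $\mathcal A$ fixed. Thus the required risk aversion does not grow with the number of states. In this limit the thresholds for stationary points and for local minima coincide.

**Example 2** (An attainable target). Let $\mathcal S=\{1,2\}$ and $\mathcal A=\{-1,1\}$, and let all Dirichlet parameters equal $N/2$. Take
$$F(\lambda)=\langle c,\lambda\rangle^2,\qquad c_{1a}=-c_{2a}=2.9+a.$$
For every $\rho$ satisfying Assumption 3.1 and all large $N$, the function $G$ has a local minimizer that is not global.

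## 6 Conclusions

Non-convexity of the joint occupancy set does not by itself determine the landscape of the Bayesian risk problem. Among nearly tied actions, posterior uncertainty creates negative curvature of order $1/N$, while risk aversion supplies positive curvature of order $\kappa/\sqrt N$. The constant $k^*$ marks the point where they balance.

Our positive results concern tabular policies and Dirichlet posteriors of full dimension, and we have not made $N_0$ explicit. They do not cover low-dimensional parametric posteriors, for which $\sigma_V$ can have flat directions.

## Appendix A: Proof Details

Put $\delta=N^{-1/2}$ and $\operatorname{sp}V=\max V-\min V$. Constants $C$ and terms $o(1)$, taken as $N\to\infty$, may depend on the MDP, the sequence $(\alpha^N)$, and $q,M,\epsilon$. They are uniform in $\rho$, $\xi$, the cost and the policy.

### A.1 Proof of Theorem 1

(a) Suppose the joint set is convex, and let $\pi(\cdot|s)\ne\pi'(\cdot|s)$. The policy generating the midpoint of their joint occupancies must mix $\pi(\cdot|s)$ and $\pi'(\cdot|s)$ in the proportion $d^{\pi,P}(s):d^{\pi',P}(s)$, for every $P$. Hence this proportion is independent of $P$. By continuity the same holds for all $\pi,\pi'$, which is the stated condition. Conversely, under that condition the joint set is a linear image of one polytope $\Lambda(P)$.

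(b) Fix a deterministic policy $\pi^0$, and call a pair $(s,a)$ *unused* if $a\ne\pi^0(s)$. Fix an unused pair. Let $\pi^x$ play $a$ at $s$ with probability $x$ and otherwise follow $\pi^0$. The flow equation gives
$$d^{\pi^x,P}(s)=\frac{d^{\pi^0,P}(s)}{1-b_Px},\qquad b_P=\gamma(P_{sa}-P_{s\pi^0(s)})^\top(I-\gamma P^{\pi^0})^{-1}e_s.\tag{5}$$
The vector $(I-\gamma P^{\pi^0})^{-1}e_s$ does not involve the row $P_{sa}$. It is non-constant, since its other entries are at most $\gamma$ times its $s$-th entry. As the posterior has a density, $b_P$ is not almost surely constant.

Let $\bar\lambda(\pi)=\mathbb E\lambda^{\pi,P}$ and $\bar d_x=\mathbb E\,d^{\pi^x,P}(s)$. Let $T$ be the range of the differential of $\bar\lambda$ at $\pi^0$. Use the probabilities of the unused pairs as policy coordinates. On the unused coordinates of $\bar\lambda$ the differential is then a positive diagonal matrix, so a vector in $T$ is determined by its unused coordinates.

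Suppose that $\bar\lambda(\pi^x)-\bar\lambda(\pi^0)\in T$ for all $x$. Its only nonzero unused coordinate equals $x\bar d_x$. Hence $\bar d_x-\bar d_0=bx\bar d_x$ for a constant $b$, that is, $\bar d_x=\bar d_0/(1-bx)$. Comparing the coefficients of $x$ and $x^2$ with the expectation of (5) gives
$$\mathbb E\big[d^{\pi^0,P}(s)(b_P-b)^2\big]=0,$$
a contradiction.

There are therefore $x$ and $c^1\perp T$ with $\langle c^1,\bar\lambda(\pi^x)-\bar\lambda(\pi^0)\rangle<0$. Add a small positive cost to every unused pair. All partial derivatives of $G$ at $\pi^0$ are now positive, so $\pi^0$ is a strict local minimizer, while $\pi^x$ remains better. ∎

### A.2 Expansion of the Dual Objective

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, where $n=|\mathcal S|^2|\mathcal A|$. Call a function of $z$, or of $(\lambda,z)$, *tame* if it and its derivatives up to order two are bounded by $Ce^{C|z|}$, uniformly in $N$.

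**Lemma A.1.** *There is a smooth kernel-valued map $P_N$ such that $P_N(Z)\sim\mu_N$ and*
$$P_N(z)=\bar P_N+\delta L_Nz+\delta^2E_N(z).$$
*Here $E_N$ is tame, $\mathbb E E_N(Z)=0$, and the linear maps $L_N$ converge to a map $L$. The rows of $LZ$ are independent, with covariances $(\operatorname{diag}P^*_{sa}-P^*_{sa}P^{*\top}_{sa})/w_{sa}$.*

*Proof.* We use the substitution of Temme (1979). Let $\chi$ be the increasing diffeomorphism of $\mathbb R$ with $e^{\chi(y)}-1-\chi(y)=y^2/2$. Then $\chi'(0)=1$. The function
$$(\log\chi')'(y)=\frac1y-\frac{ye^{\chi}}{(e^{\chi}-1)^2}$$
is smooth at zero and vanishes at $\pm\infty$, so it is bounded.

Write a Gamma$(\alpha)$ variable as $\alpha\exp\chi(Y/\sqrt\alpha)$, where $\alpha\asymp N$. Then $Y$ has density $e^{\psi}$ relative to $\mathcal N(0,1)$, with $\psi(y)=\log\chi'(y/\sqrt\alpha)+\text{const}$. Thus $|\psi'|\le C\delta$, and normalization gives $|\psi(y)|\le C\delta(1+|y|)$.

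Let $T$ be the increasing map carrying $\mathcal N(0,1)$ to the law of $Y$. Likelihood-ratio comparison with $\mathcal N(\pm C\delta,1)$ gives $|T(z)-z|\le C\delta$. The change-of-variables formula gives
$$\log T'=\tfrac12(T^2-z^2)-\psi(T),\qquad T''=T'\big(TT'-z-\psi'(T)T'\big).$$
Hence $|\log T'|\le C\delta(1+|z|)$ and $|T''|\le C\delta e^{C|z|}$. For $j=1,2$, the $j$-th derivative of $\log\alpha+\chi(T(z)/\sqrt\alpha)$ is therefore bounded by $C\delta^je^{C|z|}$.

A Dirichlet row is the softmax of independent log-Gamma variables, and softmax has bounded derivatives. This defines $P_N$ with $|\nabla^jP_N|\le C\delta^je^{C|z|}$. Set $L_N=\delta^{-1}\nabla P_N(0)$. The remainder $E_N$ has mean zero, zero gradient at the origin, and Hessian bounded by $Ce^{C|z|}$, so it is tame. Finally, $L_N$ converges because $T(0)\to0$ and $T'(0)\to1$. The covariance of $LZ$ is the limit of $N$ times the Dirichlet covariance. ∎

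By law invariance we may evaluate $\rho$ on the probability space of $Z$, and we do so from now on.

**Lemma A.2.** *We have $\kappa\ge0$, and $|\mathbb E[\xi Z]|\le\kappa$ for all $\xi\in\mathcal U$. For fixed $C$, the quantity $\mathbb E[|\xi-1|e^{C|Z|}]$ is bounded and tends to zero as $\kappa\to0$, uniformly in $\rho$ and $\xi$.*

*Proof.* Write $\xi=\varphi(\zeta)$ with $\zeta$ standard normal and $\varphi$ nondecreasing. Put $b=\varphi(0)$, so that $b\le2$ by Markov's inequality. Then
$$\kappa\ge\mathbb E[\xi\zeta]=\mathbb E\big[|\xi-b||\zeta|\big]\ge0.$$
For every $t>0$, Hölder's inequality gives
$$\mathbb E|\xi-b|\le\kappa/t+(M+2)\,\mathbb P(|\zeta|\le t)^{1-1/q}.$$
Since $|b-1|\le\mathbb E|\xi-b|$, it follows that $\mathbb E|\xi-1|\to0$ as $\kappa\to0$. Interpolating with the $L_q$ bound and applying Hölder's inequality gives the weighted statement. Lastly, $\mathbb E[\xi u^\top Z]\le\rho(u^\top Z)=\kappa$ for every unit vector $u$. ∎

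Next we shape the cost by a potential (Ng et al., 1999). For any $V\in\mathbb R^{\mathcal S}$, define $g$ by
$$c_{sa}=V(s)-\gamma\bar P_{N,sa}^\top V+g_{sa},\tag{6}$$
and put $g_x(s)=\sum_ax_{sa}g_{sa}$ for $x\in\mathbb R^{\mathcal S\times\mathcal A}$. The flow equation gives
$$J(\pi,P)=(1-\gamma)\tau^\top V+\big\langle g+\gamma(P-\bar P_N)V,\ \lambda^{\pi,P}\big\rangle.\tag{7}$$

For $\lambda\in\Lambda_N$, let $\mathsf A$ and $\mathsf D$ be the matrices whose $s$-th rows are
$$\sum_a\lambda_{sa}(e_s-\gamma P_{sa})^\top\qquad\text{and}\qquad\gamma\sum_a\lambda_{sa}(P_{sa}-\bar P_{N,sa})^\top.$$
We have $\mathsf A=\operatorname{diag}(d_\lambda)(I-\gamma P^{\pi_\lambda})$ and $d_\lambda\ge1/C$. Thus $\mathsf A^{-1}$ has bounded derivatives in $(\lambda,P)$.

Write $\lambda^{\pi_\lambda,P}_{sa}=r_s\lambda_{sa}$. The two flow equations give $r^\top\mathsf A=\mathbf 1^\top(\mathsf A+\mathsf D)$, so $r^\top=\mathbf 1^\top+\mathbf 1^\top\mathsf D\mathsf A^{-1}$. Hence (7) becomes the exact identity
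$$J(\pi_\lambda,P)=(1-\gamma)\tau^\top V+\langle g,\lambda\rangle+\mathbf 1^\top\mathsf DV+\mathbf 1^\top\mathsf D\mathsf A^{-1}(\mathsf DV+g_\lambda).\tag{8}$$

Define a linear map $\ell$ by
$$\ell(\lambda)^\top z=\gamma\sum_{s,a}\lambda_{sa}(L_Nz)_{sa}^\top V.$$
When $\operatorname{sp}V=1$, the function $\sigma_V$ is a weighted Euclidean norm with weights bounded above and away from zero. By Lemma A.1, $|\ell(\cdot)|-\sigma_V\to0$ in $C^2(\Lambda_N)$, uniformly in such $V$.

For $\xi\in\mathcal U$ and an orthogonal matrix $R\in O(n)$, let
$$\Psi(\lambda,R)=\mathbb E\big[\xi\,J(\pi_\lambda,P_N(RZ))\big],\qquad m=\mathbb E[\xi Z].$$
Since $RZ$ has the same law as $Z$, law invariance gives
$$\Psi(\lambda,R)\le G(\lambda)\quad\text{for all }\lambda\text{ and }R.\tag{9}$$

**Lemma A.3.** *If $\operatorname{sp}V\le C$, then*
$$\Psi(\lambda,R)=(1-\gamma)\tau^\top V+\langle g,\lambda\rangle+\delta\,\ell(\lambda)^\top Rm+\delta^2B_V(\lambda)+\mathcal E(\lambda,R)+\mathcal T(\lambda,R)^\top g_\lambda,$$
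*where $\mathcal E=o(\kappa\delta+\delta^2)$ and $\mathcal T=O(\kappa\delta+\delta^2)$ in $C^2(\Lambda_N\times O(n))$.*

*Proof.* For tame $Y$, rotation invariance gives
$$\delta^2\,\mathbb E[\xi Y(\lambda,RZ)]=\delta^2\,\mathbb EY(\lambda,Z)+\delta^2\,\mathbb E[(\xi-1)Y(\lambda,RZ)].$$
By Lemma A.2, the last term is $o(\delta^2)$ in $C^2$ when $\kappa\le\sqrt\delta$. Otherwise it is $O(\delta^2)=o(\kappa\delta)$. We apply this to the three random terms in (8).

- We have $\mathbf 1^\top\mathsf DV=\delta\ell(\lambda)^\top z+\delta^2Y_1$, with $Y_1$ tame and of mean zero.
- We have $\mathbf 1^\top\mathsf D\mathsf A^{-1}\mathsf DV=\delta^2Y_2$, with $Y_2$ tame. The columns of $\mathsf A^{-1}$ tend to $W_s^\lambda$, and the rows of $LZ$ are independent. Dominated convergence gives $\mathbb EY_2-B_V\to0$ in $C^2$.
- The vector $\mathbf 1^\top\mathsf D\mathsf A^{-1}$ is $\delta$ times a tame function linear in $z$, plus $\delta^2$ times a tame function. Its $\xi$-expectation $\mathcal T^\top$ has the stated bound because $|m|\le\kappa$. ∎

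### A.3 Curvature and Localization

**Lemma A.4** (Rotation). *Let $\kappa\ge(k^*+\epsilon)\delta$ and $\operatorname{sp}V=1$. There is $\eta>0$ such that the following holds for large $N$. Let $\lambda,\lambda'\in\Lambda_N$ satisfy $|g_\lambda|,|g_{\lambda'}|\le\eta$, and let $h=\lambda'-\lambda$ and $\xi\in\mathcal U_{\pi_\lambda}$. Then*
$$G(\lambda')\ge G(\lambda)+\partial_\lambda\Psi(\lambda,I)[h]+\kappa\delta|h|\big(|h|/C-C|g_h|\big).$$

*Proof.* Note that $\delta^2\le C\kappa\delta$. Let $u=\ell(\lambda)/|\ell(\lambda)|$. Apply Lemma A.3 at $R=I$, both to $\xi$ and to a density attaining $\rho(u^\top Z)=\kappa$. Since $\xi$ is optimal at $\lambda$,
$$u^\top m\ge\kappa(1-C\eta-o(1)).$$
As $|m|\le\kappa$, it follows that $|m-\kappa u|\le\kappa(C\sqrt\eta+o(1))$. We may therefore replace $m$ by $\kappa u$ in Lemma A.3, at the price of the weaker bound
$$\|\mathcal E\|_{C^2}\le\kappa\delta\,(C\sqrt\eta+o(1)).$$

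Assume $h\neq0$ and put $\lambda_t=\lambda+th$. Let $R_t$ be the rotation in the plane of $\ell(\lambda)$ and $\ell(h)$ that carries $u$ to $\ell(\lambda_t)/|\ell(\lambda_t)|$. Since $|\ell(\lambda_t)|\ge1/C$, we have $|\dot R_t|\le C|h|$ and $|\ddot R_t|\le C|h|^2$. Up to an affine function of $t$, the function $\psi(t)=\Psi(\lambda_t,R_t)$ equals
$$\kappa\delta|\ell(\lambda_t)|+\delta^2B_V(\lambda_t)+\mathcal E(\lambda_t,R_t)+\mathcal T(\lambda_t,R_t)^\top g_{\lambda_t}.$$

The entries of $h$ sum to zero and those of $\lambda_t$ sum to one. Hence $\nabla^2\sigma_V(\lambda_t)[h,h]\ge|h|^2/C$. Limits of points and tangent directions of $\Lambda_N$ are points and tangent directions of $\Lambda^*$. By (3), the first two terms therefore have second derivative at least
$$\kappa\delta\Big(\frac{\epsilon}{k^*+\epsilon}\nabla^2\sigma_V(\lambda_t)[h,h]-o(1)|h|^2\Big).$$
The second derivative of the last two terms is at most
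$$\kappa\delta\big((C\sqrt\eta+o(1))|h|^2+C|h||g_h|\big)$$
in absolute value. For small $\eta$ and large $N$, we obtain $\psi''\ge\kappa\delta|h|(|h|/C-C|g_h|)$ on $[0,1]$.

By (9), $\psi(1)\le G(\lambda')$. Also $\psi(0)=G(\lambda)$, so $R=I$ maximizes $\Psi(\lambda,\cdot)$ over $O(n)$. The derivative in $R$ vanishes there, and thus $\psi'(0)=\partial_\lambda\Psi(\lambda,I)[h]$. Taylor's formula finishes the proof. ∎

**Lemma A.5** (Localization). *Let $V$ be the optimal value function for $(\bar P_N,c)$, so that $g\ge0$ and $\min_ag_{sa}=0$. There is $C_1$ such that, for large $N$ and all $\pi$ and $s$,*
$$\sum_a\pi(a|s)\big(g_{sa}-C_1\delta\operatorname{sp}V\big)_+\le C\omega(\pi).$$

*Proof.* Let $U\ge0$ be the value function of $\pi$ for $(\bar P_N,g)$. Put $\bar u=\max U$ and $Q^0(s,a)=g_{sa}+\gamma\bar P_{N,sa}^\top U$. Let $Q^P$ be the action-value function of $\pi$ under $P$ for the cost $g+\gamma(P-\bar P_N)V$ in (7). Subtracting the Bellman equations gives
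$$|Q^P-Q^0|\le C|P-\bar P_N|(\operatorname{sp}V+\bar u).$$

Take $\xi$ attaining (2), and put
$$\bar Q(s,a)=\frac{\mathbb E[\xi\,d^{\pi,P}(s)Q^P(s,a)]}{\mathbb E[\xi\,d^{\pi,P}(s)]}.$$
Since $\mathbb E[\xi|P-\bar P_N|]\le C\delta$, the denominator is at least $1/C$, and
$$|\bar Q-Q^0|\le e:=C\delta(\operatorname{sp}V+\bar u).$$
By (2) and the policy gradient theorem,
$$\sum_a\pi(a|s)\big(\bar Q(s,a)-\min_{a'}\bar Q(s,a')\big)\le C\omega(\pi).$$
Each summand is nonnegative, and $\min_aQ^0(s,a)\le\gamma\bar u$. Therefore
$$\sum_a\pi(a|s)\big(Q^0(s,a)-\gamma\bar u-2e\big)_+\le C\omega(\pi).\tag{10}$$
At a state maximizing $U$, this gives $(1-\gamma)\bar u\le2e+C\omega(\pi)$. For large $N$ it follows that $\gamma\bar u+2e\le C(\delta\operatorname{sp}V+\omega(\pi))$. Substitute this into (10) and use $Q^0\ge g$. ∎

### A.4 Proof of Theorem 2

**The constants.** We may normalize $\min V=0$, $\max V=1$ and $|h|=1$ in (3). The denominator is positive on this compact set, so $k^*<\infty$. Also $k_0>0$, because $W_s^\lambda$ is non-constant.

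Let $\lambda^0$ and $s$ attain $k_0$, and write $W=W_s^{\lambda^0}$. Consider the edge $\lambda^0+yh$ obtained by introducing an unused pair $(s,a)$, normalized so that $h_{sa}=1$.

For $\nu\in\mathbb R^{\mathcal S}$, let $\phi_y(\nu)$ solve the flow equation under $P^*$ with right-hand side $\nu$ and with the action probabilities of $\lambda^0+yh$. The difference $\phi_y(\nu)-\phi_0(\nu)$ solves the homogeneous equation and vanishes on all other unused pairs, so it is a multiple of $h$. The factor $1/(1-b_Px)$ in (5) is the same for every right-hand side. This identifies the multiple:
$$\phi_y(\nu)=\phi_0(\nu)+y\,(\nu^\top W)\,h.$$

Put $\nu(x)=\gamma\sum_{s',a'}x_{s'a'}(LZ)_{s'a'}$. By independence of the rows,
$$B_V(\lambda^0+yh)=\mathbb E\Big[\nu\big(\phi_y(\nu(\lambda^0+yh))\big)^\top V\Big].$$
This is quadratic in $y$, with leading coefficient $\mathbb E[(\nu(h)^\top W)(\nu(h)^\top V)]$. For $V=-W$ we obtain
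$$\nabla^2B_V(\lambda^0)[h,h]=-2\sigma_W(h)^2,\qquad\nabla^2\sigma_V(\lambda^0)[h,h]\le\frac{\sigma_W(h)^2}{\sigma_W(\lambda^0)}.\tag{11}$$
Hence $k^*\ge k_0$.

**Part (a).** Choose $V$ as in Lemma A.5 and write $\omega=\omega(\pi)$. By (7) and that lemma,
$$\min G\ge(1-\gamma)\tau^\top V-C\delta\operatorname{sp}V,\qquad G(\pi)\le(1-\gamma)\tau^\top V+C(\delta\operatorname{sp}V+\omega).$$
This proves (4) when $\omega\ge\delta\operatorname{sp}V$.

Otherwise, rescale the cost so that $\operatorname{sp}V=1$ and $\omega<\delta$. Let $\lambda$ correspond to $\pi$, let $\lambda'$ be a global minimizer, and put $h=\lambda'-\lambda$. By Lemma A.5, $\lambda'$ is supported on $\{g\le C_1\delta\}$. Splitting $g=\min(g,C_1\delta)+(g-C_1\delta)_+$ gives
$$|g_\lambda|,|g_{\lambda'}|\le C\delta,\qquad|g_h|\le C\delta|h|+C\omega.$$

Take $\xi$ attaining (2). At state $s$, the policy velocity corresponding to $h$ is
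$$\frac{d_{\lambda'}(s)}{d_\lambda(s)}\,(\pi_{\lambda'}-\pi)(\cdot|s).$$
These ratios are bounded and $\Pi$ is a product over states, so $\partial_\lambda\Psi(\lambda,I)[h]\ge-C\omega$. Since $\kappa\le C$, Lemma A.4 gives $G(\lambda')\ge G(\lambda)-C\omega$. This proves (4).

By Lemma A.5, all stationary points lie in the face supported on $\{g\le C_1\delta\operatorname{sp}V\}$. If $V$ is constant, then (7) shows that $G$ is constant on this face. Otherwise, normalize $\operatorname{sp}V=1$. Any two points of the face then satisfy $|g_h|\le C\delta|h|$. Lemma A.4 gives at every point a supporting affine function with quadratic margin $\kappa\delta|h|^2/C$, which is strong convexity.

**Part (b).** Now $\kappa\le C\delta$. For fixed $V$ and bounded $b$, let $c(b)$ be the cost (6) with $g=\delta^2b$. Maximizing the expansion in Lemma A.3 over $\xi$ gives
$$N\big(G(\pi)-(1-\gamma)\tau^\top V\big)=\big(\langle b,\cdot\rangle+\kappa\sqrt N\sigma_V+B_V\big)(\lambda^{\pi,P^*})+o(1),\tag{12}$$
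uniformly in $\pi$.

By (3) and continuity, we can choose $V$, a tangent direction $h$, and $\lambda^0$ in the relative interior of $\Lambda^*$, such that $(k^*-\epsilon)\sigma_V+B_V$ has negative second derivative at $\lambda^0$ along $h$. Let $\pi^0=\pi_{\lambda^0}$. We choose $b$ to make $\pi^0$ exactly stationary.

Let $b$ range over the tangent space of $\Lambda_N$. By Lemma A.3, the tangential gradient of $N\Psi(\cdot,I)$ at $\lambda^{\pi^0,\bar P_N}$ has the form $b+\Xi(b,\xi)$, where $|\Xi|\le C+C\delta^2|b|$. Consider the correspondence
$$b\mapsto\{-\Xi(b,\xi):\ \xi\in\mathcal U_{\pi^0}\text{ for the cost }c(b)\}.$$
For large $N$ it maps a ball of fixed radius into itself. Its values are nonempty and convex, since $\Xi$ is affine in $\xi$. Its graph is closed, since $\mathcal U$ is weakly compact. Kakutani's theorem gives a fixed point $b$, and by (2) the policy $\pi^0$ is stationary for $c(b)$.

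For a fixed small $t$, the average of the main term of (12) at $\lambda^0\pm th$ lies below its value at $\lambda^0$ by a fixed positive amount. Hence $G(\pi^0)-\min G\ge1/(CN)$ for large $N$.

**Part (c).** It suffices to consider sequences along which $\kappa\sqrt N\to k\le k_0-\epsilon$. Take $V$, the vertex $\lambda^0$ and the direction $h$ from (11). Then $\Phi=k\sigma_V+B_V$ has negative second derivative at $\lambda^0$ along the edge.

The unused entries of $\lambda$ are nonnegative affine coordinates on $\Lambda^*$. Choose $b$ so that every partial derivative of $\Phi+\langle b,\cdot\rangle$ at $\lambda^0$ in these coordinates equals a small positive number. Then $\lambda^0$ is a strict local minimizer, and some point of the edge has a smaller value. By the uniform convergence in (12), for large $N$ the function $G$ has a local minimizer near $\pi_{\lambda^0}$ that is not global. ∎

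### A.5 Proof of Theorem 3

Constants may now depend on $F$. The gradient of $F$ takes the same value $c^*$ at all minimizers over $\Lambda^*$ (Mangasarian, 1988). Indeed, if $x$ and $y$ are two such minimizers, then $y$ minimizes $F-\langle\nabla F(x),\cdot\rangle$ on the open domain.

Let $V$ be the optimal value function for $(P^*,c^*)$. If $V$ were constant, a minimizer over $\Lambda^*$ would be supported on the smallest entries of $c^*$. It would then minimize $F$ over all probability vectors in the domain, contrary to Assumption 3.3(2). We may therefore scale $F$ so that $\operatorname{sp}V=1$.

Consider stationary points $\pi_N\to\pi$ along a subsequence. Passing to the limit in (2) shows that $\pi$ is stationary for $F(\lambda^{\pi,P^*})$, and hence optimal for it. Each action used by $\pi_N$ minimizes a weighted action-value function, as in Lemma A.5. These functions converge to the optimal action-value function of $(P^*,c^*)$. By compactness, for large $N$ all stationary points $\lambda$ use only actions optimal for $(P^*,c^*)$, and satisfy $\nabla F(\lambda)=c^*+o(1)$.

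Let $\lambda,\lambda'$ be stationary points, let $h=\lambda'-\lambda$, and let $\xi$ attain (2) at $\lambda$. Use $c=\nabla F(\lambda)$ and the above $V$ in (6). Then $g_\lambda,g_{\lambda'}=o(1)$ and $|g_h|=o(1)|h|$. Put
$$c_Z=\nabla F(\lambda^{\pi_\lambda,P_N(Z)}),\qquad\widetilde\Psi(x,R)=G(\lambda)+\mathbb E\Big[\xi\big\langle c_Z,\lambda^{\pi_x,P_N(RZ)}-\lambda^{\pi_\lambda,P_N(Z)}\big\rangle\Big].$$
Since $|c_Z-c|\le C\delta e^{C|Z|}$, the following three facts hold.

1. By convexity of $F$ and law invariance, $\widetilde\Psi(x,R)\le G(x)$, with equality at $(\lambda,I)$. Stationarity gives $\partial_x\widetilde\Psi(\lambda,I)[h]\ge0$.
2. The function $\widetilde\Psi$ differs from $\Psi$ for the linear cost $c$ by an affine function of $x$ and a term that is $O(\delta^2)$ in $C^2$. This is because $\lambda^{\pi_x,P_N(z)}-x$ is $\delta$ times a tame function.
3. We have $F(\lambda^{\pi_\lambda,P})=F(\lambda)+\langle c,\lambda^{\pi_\lambda,P}-\lambda\rangle+O(|P-\bar P_N|^2)$. Hence $\xi$ is within $O(\delta^2)$ of being optimal for the cost $c$ at $\lambda$.

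Repeat the proof of Lemma A.4 with $\widetilde\Psi$, taking $\epsilon=1$ and $K\ge k^*+1$. Since $\delta^2\le\kappa\delta/K$, facts 2 and 3 only replace $\eta$ by $\eta+1/K$ in its error bounds. For large $K$ and $N$ we obtain
$$G(\lambda')\ge G(\lambda)+\kappa\delta|h|^2/C.$$
Exchanging $\lambda$ and $\lambda'$ gives $h=0$. A global minimizer exists and is stationary, which completes the proof. ∎

### A.6 Proof of Corollary 1

Let $D_t=\pi_{t+1}-\pi_t$ and $e_t=\widehat g_t-\nabla G(\pi_t)$. Smoothness and the optimality condition of the projection give
$$G(\pi_{t+1})\le G(\pi_t)-L_G|D_t|^2+\frac{|e_t|^2}{2L_G},\qquad\omega(\pi_{t+1})\le\operatorname{diam}(\Pi)\big(3L_G|D_t|+|e_t|\big).$$
Summing the first inequality and applying Cauchy–Schwarz to the second yields $\mathbb E\,\omega(\pi_{\rm out})=\mathcal O(T^{-1/2}+r^{-1/2})$. Now apply (4). ∎

## Appendix B: Details of the Examples

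**Example 1.** Write $S=|\mathcal S|$ and $A=|\mathcal A|$. On $\Lambda^*$ we have $d_\lambda\equiv1/S$ and $W_s^\lambda=Se_s+\text{const}$, which gives the value of $k_0$.

Normalize $\sum_sV(s)=0$ and $|V|=|h|=1$. Then
$$\sigma_V=\frac{\gamma|\lambda|}{\sqrt S},\qquad B_V=\gamma^2\sum_{s,a}\lambda_{sa}^2V(s),\qquad (SA)^{-1/2}\le|\lambda|\le S^{-1/2}.$$
Each block $h_s=(h_{sa})_a$ sums to zero. The ratio in (3) is at most
$$2\gamma\,\frac{\big|\sum_s|h_s|^2V(s)\big|}{1-\langle\lambda,h\rangle^2/|\lambda|^2}.$$

Split $h=h^1+h^2$, where $h^1$ consists of the blocks with $|h_s|>S^{-1/4}$, and let $t=|h^1|^2$. The numerator is at most $t+S^{-1/4}$. There are at most $\sqrt S$ blocks in $h^1$, so $|\langle\lambda,h^1\rangle|/|\lambda|\le\sqrt A\,S^{-1/4}$. Since $h^2\perp\mathbf 1$, we also have $\langle\lambda,h^2\rangle^2/|\lambda|^2\le(1-1/A)(1-t)$.

As $S\to\infty$, the denominator is therefore at least $t+(1-t)/A-o(1)$. Thus $k^*\le2\gamma+o(1)$, and $k^*\ge k_0$ gives the limit.

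**Example 2.** Let $v_s\in[-1,1]$ be the mean action at state $s$. Apply (8) to the cost $c$, with $V$ equal to the value function of $\pi$ under $\bar P_N=P^*$, so that $g_\lambda=0$. This gives
$$\sqrt N\langle c,\lambda^{\pi,P}\rangle=t+\sigma\zeta+o(1),\qquad t=\tfrac12\sqrt N(v_1-v_2),\quad\sigma=\sigma_V(\lambda),$$
in every $L_p$, uniformly in $\pi$. On the diagonal $v_1=v_2=v$,
$$\sigma^2=\tfrac14\gamma^2f(v),\qquad f(v)=(1+v^2)(2.9+v)^2.$$

The functional $\|X\|=\rho(X^2)^{1/2}$ is a seminorm dominated by a multiple of an $L_p$ norm. By symmetry of $\zeta$,
$$\|t+\sigma\zeta\|\ge\max(|t|,\ \sigma\|\zeta\|).$$
Consequently, for every closed set of policies that meets the diagonal, the minimum of $NG$ over that set converges to $\frac14\gamma^2\rho(\zeta^2)$ times the minimum of $f$ over its diagonal part.

Now $f$ increases on $[-1,-0.9]$ from $7.22$ to $7.24$, while $f(-0.6)=7.1944$. For large $N$, the minimum of $G$ over $\{v_1+v_2\le-1.8\}$ is therefore attained away from the line $v_1+v_2=-1.8$. It is a local minimum on $\Pi$, and it exceeds the value at $v_1=v_2=-0.6$.
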